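# Exact rounding of Gaussian scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a random positive definite matrix with a continuous density, and let $k$ observations be drawn from $N(0,V)$. We ask for which functions $\phi$ one can modify $V$ so that $\phi(V)$ becomes rational, while the joint law of the observations stays exactly the same. For a real valued analytic $\phi$ without critical points, this is possible for every such $V$ if and only if the matrix $\nabla\phi$ has rank larger than $k$ almost everywhere. We also treat vector valued $\phi$, and deduce that every Gaussian scale mixture with a continuous mixing density is a countable mixture of elliptical ones.

**Keywords:** Gaussian scale mixture, non identifiability, elliptical distribution, stationary phase.

**AMS Classification MSC2020:** Primary 62H05, Secondary 60E10, 42B10.

## 1. Introduction

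Let $V$ be a random positive definite matrix of order $n\ge 2$, and let $Z$ be an $n\times k$ matrix of independent $N(0,1)$ variables, independent of $V$. For $k=1$, the law of $V^{1/2}Z$ is a Gaussian scale mixture. For general $k$, the columns of $V^{1/2}Z$ are $k$ replicates which share one unobserved covariance matrix.

Letac and Massam (2020) showed, for $k=1$, that an orthogonally invariant $V$ can be replaced by a random multiple of $I_n$. Thus the shape $V/\operatorname{tr}V$, which may well have a density, can be made constant without changing the mixture. This suggests a question in which no invariance is assumed, and which does not seem to have been studied: *which functions $\phi(V)$ can be made discrete without changing the law of $V^{1/2}Z$?* For such a function, no amount of data distinguishes continuous variation from switching between countably many regimes. We shall see that the answer is governed by the rank of the symmetric matrix $\nabla\phi(v)$. For instance, the determinant can be made rational with $n-1$ replicates, although $n$ replicates determine the whole law of $V$.

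Section 2 fixes the notation and reviews earlier work. In Section 3 we prove our main result, Theorem 3.1: if no nontrivial combination of the gradients of $\phi=(\phi_1,\dots,\phi_m)$ has rank at most $k$, an arbitrarily small change of $V$ makes $\phi(V)$ rational and preserves the mixture. Corollary 3.2 is the representation by elliptical laws. Section 4 deals with the converse. Theorem 4.3 shows that the rank condition is necessary for every analytic submersion with $m\le4$, and for any $m$ in several other cases. We do not settle the converse in full generality. Section 5 shows that two of our hypotheses cannot be dropped. The tools throughout are Fourier inversion and oscillatory integrals.

## 2. Equivalent mixing laws: a review

Write $\mathcal S$ for the space of real symmetric matrices of order $n$, with $\langle a,b\rangle=\operatorname{tr}(ab)$, norm $\|\cdot\|$ and Lebesgue measure $dv$. Gradients are taken for this scalar product, so they belong to $\mathcal S$. The transpose of $s$ is $s^*$, and smooth means $C^\infty$. Let $\mathcal P\subset\mathcal S$ be the positive definite cone, and put
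$$\mathcal C_k=\{\xi\in\mathcal S:\operatorname{rank}\xi\le k\},\qquad B(v_0,\delta)=\{v\in\mathcal S: |s^*(v-v_0)s|\le\delta\, s^*s\ \text{ for all } s\in\mathbb R^n\}.$$

For a finite complex measure $\sigma$ on $\mathcal S$, let $\hat\sigma(\xi)=\int e^{i\langle\xi,v\rangle}\sigma(dv)$. We say that $\sigma$ and $\sigma'$ are *equivalent*, and write $\sigma\equiv\sigma'$, if $\hat\sigma=\hat\sigma'$ on $\mathcal C_k$. Equivalent measures have the same total mass. Since $\mathcal C_k=-\mathcal C_k$, their real parts are also equivalent.

For $k<n$, let $P(\xi)$ be the sum of the squares of the minors of order $k+1$ of $\xi$. This polynomial is homogeneous of degree $p=2k+2$, and its zero set is $\mathcal C_k$. We write $P(D)$ for the differential operator obtained by substituting $D=-i\nabla$. The following facts are standard.

**Lemma 2.1.** Let $V\sim\mu$ and $V'\sim\mu'$ take values in $\mathcal P$ and be independent of $Z$.

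1. The three conditions $V^{1/2}Z\sim V'^{1/2}Z$, $\ \mu\equiv\mu'$, and $s^*Vs\sim s^*V's$ for all $n\times k$ matrices $s$, are equivalent.
2. If they hold and $V\in B(v_0,\delta)$ almost surely, then $V'\in B(v_0,\delta)$ almost surely.
3. If $k<n$ and $u$ is smooth with compact support, then $(P(D)u)\,dv\equiv0$.

**Proof.** The characteristic function of $V^{1/2}Z$ at $s$ is $\mathbb E\,e^{-\frac12\operatorname{tr}(s^*Vs)}$. Replacing $s$ by $sa^{1/2}$, with $a$ positive definite of order $k$, gives the Laplace transform of $s^*Vs$. On the other hand, $\mathcal C_k$ consists of the matrices $sas^*$ with $a$ symmetric, and $a\mapsto\hat\mu(sas^*)$ is the Fourier transform of $s^*Vs$. This proves 1. Part 2 follows by using a countable dense set of vectors $s$. For 3, integration by parts gives the Fourier transform $P(\xi)\hat u(\xi)$. $\square$

Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968). Vandermeulen and Scott (2015) found the number of replicates which identifies an arbitrary finite mixture. For continuous mixtures and $k=1$, Theorem 4.2 of Letac and Massam (2020) says the following. For a diagonal $b\in\mathcal P$, let $\rho_b$ be the law of $S^*bS$, where $S$ is uniform on the unit sphere of $\mathbb R^n$. If $U$ is a Haar orthogonal matrix and $W\sim\alpha$ is an independent diagonal matrix in $\mathcal P$, then
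$$(U^*WU)^{1/2}Z\sim\Lambda^{1/2}Z,\qquad\text{where }\ \Lambda\sim\int\rho_b\,\alpha(db).\tag{1}$$
Their Example 4 obtains the Student law both from an inverse Wishart matrix and from an inverse gamma scalar.

By Lemma 2.1, we face a Cramér–Wold problem with directions restricted to an algebraic cone. That uniqueness then fails is classical, see Bélisle, Massé and Ransford (1997). The usual construction adds a small multiple of $P(D)u$ to a positive density, so it produces another density. In related problems, Gutmann, Kemperman, Reeds and Shepp (1991) replace a density bounded by one with an indicator function, keeping finitely many projections. Cholaquidis (2026) constructs two laws carried by alternate lattice hyperplanes whose projections away from the normal direction are exponentially close.

The closest recent work is that of Nguyen and Nguyen (2026), on univariate Gaussian location-scale mixtures. Among other results, they sweep any compactly supported mixing law onto a curve without changing the mixture. They do so by replacing each point mass by an exit law of Brownian motion. No such pointwise replacement exists here: by Lemma 2.1 with $\delta=0$, a point mass is equivalent to no other probability.

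Two classical ideas enter the proof of Theorem 3.1. The first is the construction of oscillating approximate solutions in geometrical optics, as in Lax (1957). The second is exhaustion, by which Wolff (1921) replaced area measure by countably many point masses giving the same integrals to holomorphic functions.

## 3. Rounding a function of the covariance matrix

Let $\Omega\subset\mathcal P$ be open and let $\phi=(\phi_1,\dots,\phi_m):\Omega\to\mathbb R^m$ be smooth. Define
$$r(v)=\min_{\eta\in\mathbb R^m\setminus\{0\}}\operatorname{rank}\big(\eta_1\nabla\phi_1(v)+\dots+\eta_m\nabla\phi_m(v)\big).$$
For $m=1$ this is the rank of $\nabla\phi(v)$. The set $\{r>k\}$ is open, and $\phi$ is a submersion on it.

**Theorem 3.1.** Suppose that $r>k$ almost everywhere on $\Omega$. Let $V$ take values in $\Omega$, with a density $G$ which is lower semicontinuous on $\Omega$. Let $\varepsilon>0$, and let $\beta$ be a probability on $\mathbb R^m$ which charges every nonempty open set. Then there is a Borel map $R:\Omega\to\Omega$ such that $V'=R(V)$ has the following properties.

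1. $V'^{1/2}Z\sim V^{1/2}Z$.
2. $\|V'-V\|\le\varepsilon$.
3. The law of $\phi(V')$ is absolutely continuous with respect to $\beta$.

In particular, $\phi(V')$ can be required to lie almost surely in $\mathbb Q^m$, or in any other given countable dense set.

**Proof.** The hypothesis forces $k<n$. Fix an open set $U\subset\{r>k\}$ and a smooth function $g\ge0$ with compact support $K\subset U$. The first three steps round $g$ up to a uniformly small error. The fourth removes the error.

*Step 1: oscillations of $\phi$ are almost invisible.* We claim that there are functions $g_\eta(v)$, measurable in $(\eta,v)\in\mathbb R^m\times\mathcal S$, smooth in $v$ and supported in $K$, such that
$$g\,e^{i\eta\cdot\phi}\,dv\equiv g_\eta\, e^{i\eta\cdot\phi}\,dv,\qquad |g_\eta(v)|\le C(1+|\eta|)^{-m-1}.\tag{2}$$
For $|\eta|\le1$ take $g_\eta=g$. Otherwise write $\eta=t\omega$ with $t>1$ and $|\omega|=1$. By the Leibniz formula,
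$$e^{-i\eta\cdot\phi}P(D)\big(ue^{i\eta\cdot\phi}\big)=t^pA_\omega u+\sum_{j=0}^{p-1}t^jL_{j,\omega}u,\qquad A_\omega=P\big(\nabla(\omega\cdot\phi)\big).$$
Here the $L_{j,\omega}$ are differential operators of order at most $p$, with coefficients smooth in $(v,\omega)$. Since $r>k$, the function $A_\omega$ is positive on $U$. It is therefore bounded below on $K$, uniformly in $\omega$.

For $h$ smooth and supported in $K$, take $u=h/(t^pA_\omega)$. Part 3 of Lemma 2.1 gives
$$h\,e^{i\eta\cdot\phi}dv\equiv(T_\eta h)\,e^{i\eta\cdot\phi}dv,\qquad T_\eta h=-\sum_{j=0}^{p-1}t^{j-p}L_{j,\omega}(h/A_\omega).$$
The function $T_\eta h$ is again smooth and supported in $K$, and $\|T_\eta h\|_{C^l}\le C_l\,t^{-1}\|h\|_{C^{l+p}}$ for each $l$. Hence $g_\eta=T_\eta^{m+1}g$ satisfies (2).

*Step 2: a measure on a level set is equivalent to a continuous function.* Using a partition of unity and charts in which $\phi$ gives the first $m$ coordinates, we write
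$$g\,dv=\int_{\mathbb R^m}\sigma_c\,dc,$$
where $\sigma_c$ is a positive measure on $K\cap\{\phi=c\}$ and $c\mapsto\sigma_c$ is weakly continuous. Fix $\xi\in\mathcal C_k$. The function $c\mapsto\hat\sigma_c(\xi)$ is continuous with compact support. By (2), its Fourier transform at $\eta$ is
$$\int e^{i\langle\xi,v\rangle}e^{i\eta\cdot\phi(v)}g(v)\,dv=\int e^{i\langle\xi,v\rangle}e^{i\eta\cdot\phi(v)}g_\eta(v)\,dv,$$
which is integrable in $\eta$. We apply Fourier inversion and Fubini's theorem, and take real parts of the measures. This gives, for every $c$,
$$\sigma_c\equiv w_c\,dv,\qquad w_c(v)=\operatorname{Re}\frac1{(2\pi)^m}\int_{\mathbb R^m}g_\eta(v)\,e^{i\eta\cdot(\phi(v)-c)}\,d\eta.\tag{3}$$
By dominated convergence, $w_c(v)$ is continuous in $(c,v)$. It vanishes for $v\notin K$.

*Step 3: approximate rounding.* Cut a closed cube $\Delta\supset\phi(K)$ into small congruent cubes, with interiors $\Delta_j$, and put
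$$\beta'=\sum_j\frac{\operatorname{vol}\Delta_j}{\beta(\Delta_j)}\,\beta|_{\Delta_j},\qquad \tau=\int\sigma_c\,\beta'(dc),\qquad e=\int_\Delta w_c\,dc-\int w_c\,\beta'(dc).$$
Then $\tau$ is a positive measure on $K$, and its image by $\phi$ is absolutely continuous with respect to $\beta$. By (3),
$$g\,dv\equiv\tau+e\,dv.\tag{4}$$
The function $e$ is real, continuous and supported in $K$. Since $w_c(v)$ is uniformly continuous on $\Delta\times K$, the quantity $\sup|e|$ tends to zero with the size of the small cubes.

*Step 4: exhaustion.* Suppose that $\int_UG>0$. Since $G$ is lower semicontinuous, we can choose $g$ with
$$K\subset U\cap\{G>0\},\qquad 0\le g\le G/2,\qquad \int g>\frac13\int_UG.$$
For the same reason, $G$ is bounded below on $K$ by a positive constant. Put $G_1=G-g+e$. If $\sup|e|$ is small enough, $G_1$ is nonnegative and lower semicontinuous on $U$, and (4) gives
$$\mathbf 1_UG\,dv\equiv\tau+\mathbf 1_UG_1\,dv,\qquad\int_UG_1\le\frac23\int_UG.$$
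Repeat the operation with $G_1$, and so on. The masses of the remainders tend to zero. The sum $\mu'_U$ of the successive measures $\tau$ is therefore a positive measure on $U$ equivalent to $\mathbf 1_UG\,dv$. Its image by $\phi$ is absolutely continuous with respect to $\beta$.

Finally, take a grid of open cubes of diameter at most $\varepsilon$ in $\mathcal S$. Let $U$ run over their intersections with $\{r>k\}$ for which $\int_UG>0$. These sets carry the law of $V$. Since $\mathbf 1_UG\,dv$ has no atoms and has the same mass as $\mu'_U$, some Borel map from $U$ to $U$ sends the first measure to the second. Let $R$ equal this map on each $U$, and the identity elsewhere. Then $R(V)$ has law $\sum_U\mu'_U\equiv G\,dv$, and the three properties follow. $\square$

The next result is what remains of (1) when the invariance is removed.

**Corollary 3.2.** Let $k=1$, and fix a sequence $(\Sigma_j)$ dense in $\{v\in\mathcal P:\operatorname{tr}v=n\}$. If $V$ has a lower semicontinuous density on $\mathcal P$, there are positive measures $\nu_j$ on $(0,\infty)$, with masses summing to one, such that $V^{1/2}Z$ has density
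$$f(x)=\sum_{j=1}^\infty\int_0^\infty\frac{e^{-x^*\Sigma_j^{-1}x/(2\lambda)}}{\sqrt{(2\pi\lambda)^n\det\Sigma_j}}\,\nu_j(d\lambda).\tag{5}$$

**Proof.** Take $\phi(v)=nv/\operatorname{tr}v$, with values in the hyperplane $\{\operatorname{tr}v=n\}$, identified with $\mathbb R^m$. This is a submersion which is constant on rays. A nontrivial combination of its gradients at $v$ is thus nonzero and orthogonal to $v$. It cannot be of the form $\pm ss^*$, since $s^*vs>0$ for $s\neq0$. Hence $r\ge2$. Apply Theorem 3.1 with a discrete $\beta$ whose atoms are the $\Sigma_j$ and a countable dense subset of the complement of $\phi(\mathcal P)$. $\square$

**Example 1.** The gradient of $\det v$ is $(\det v)v^{-1}$, which has rank $n$. Thus, for $V$ with a continuous density, $\det V$ can be made rational whenever $k\le n-1$. With another choice of $\beta$, it can be given a continuous singular law.

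**Example 2.** Let $k=1$. A symmetric matrix with zero diagonal never has rank one, so all off-diagonal entries of $V$ can be made rational at once. Alternatively, all correlation coefficients can be made rational at once, because they form a submersion which is constant on rays.

**Example 3.** The sum in (5) cannot always be finite, whatever the $\Sigma_j$. Let the density of $V$ be continuous, and positive exactly on the ellipsoid $\{I_n+w:\sum_{i\le j}w_{ij}^2<1/4\}$. For $s=(1,t,0,\dots,0)^*$,
$$\operatorname{ess\,sup}s^*Vs=1+t^2+\tfrac12\sqrt{1+4t^2+t^4}.$$
This is not a polynomial on any interval. With a finite sum in (5), Lemma 2.1 would make it the maximum of finitely many quadratic polynomials.

## 4. Necessity of the rank condition

In this section $\phi$ is a smooth submersion on $\Omega$. We write $N_v$ for the span of $\nabla\phi_1(v),\dots,\nabla\phi_m(v)$, which is the normal space at $v$ to the level set of $\phi$. For $\xi\in\mathcal S$, put
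$$T_\xi=\{\zeta\in\mathcal S:\ s^*\zeta s=0\ \text{ for all } s\in\ker\xi\}.$$
If $\xi(t)$ is a smooth curve of constant rank, then $\xi'(0)\in T_{\xi(0)}$. To see this, extend $s\in\ker\xi(0)$ to a smooth $s(t)\in\ker\xi(t)$, differentiate $\xi(t)s(t)=0$, and multiply by $s^*$.

### 4.1 A local obstruction

We begin by showing that mass cannot be concentrated on an envelope of hyperplanes whose normals lie in $\mathcal C_k$. Consider
$$F(v,\gamma,y)=\langle\Xi(\gamma,y),v\rangle-\psi(\gamma,y),$$
where $\gamma$ is a Euclidean parameter and $y\in\mathbb R^l$. The functions $\Xi$ and $\psi$ are smooth near $(\gamma_0,0)$, with $\psi$ real, $\Xi\in\mathcal C_k$ and $\|\Xi\|=1$. Assume that, at $(v_0,\gamma_0,0)$, we have $\partial_yF=0$ and $\partial_y^2F$ is invertible. Let $y^\circ(v,\gamma)$ be the critical point given by the implicit function theorem, and put
$$\theta(v,\gamma)=F(v,\gamma,y^\circ(v,\gamma)).$$
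We allow $l=0$, in which case $\theta=F$.

**Lemma 4.1.** There are compact convex neighbourhoods $B_0$ of $v_0$ and $A$ of $\gamma_0$ with the following property. If $\mu\equiv\mu'$ are probabilities on $B_0$ and $\mu$ has a bounded density, then for some constant $C$,
$$\mu'\{v:|\theta(v,\gamma)|\le t\}\le Ct\qquad\text{for all }\gamma\in A,\ t>0.\tag{6}$$

**Proof.** By the Morse lemma with parameters (Hörmander, 1985, Appendix C.6), a local change of variable $y\mapsto u$, smooth in $(v,\gamma,y)$, gives $F=\theta+\frac12Q(u)$, where $Q(u)=\sum\pm u_j^2$ is fixed. Choose a smooth real cutoff $\chi(y)$, with small support and equal to one near $0$. Take $B_0$ and $A$ so small that, on $B_0\times A$, this change of variable is defined near the support of $\chi$, and
$$\chi(y^\circ)=1,\qquad\langle\Xi(\gamma,y^\circ),\Xi(\gamma_0,0)\rangle\ge\tfrac12.$$
Since $\nabla_v\theta=\Xi(\gamma,y^\circ)$, integration along the lines parallel to $\Xi(\gamma_0,0)$ shows that (6) holds for $\mu$.

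Let $h(u)$ be $\chi$ times the Jacobian $|\det\partial y/\partial u|$. As $(v,\gamma)$ ranges over $B_0\times A$, these functions have their supports in a fixed compact set and uniformly bounded derivatives of each order. We use the Fourier transform of an imaginary Gaussian (Hörmander, 1983, Theorem 7.6.1) and the inequality $|e^{-ix}-1+ix|\le x^2/2$. For real $|\lambda|\ge1$ they give the stationary phase formula
$$\begin{aligned}\int e^{i\lambda F}\chi(y)\,dy&=M(\lambda)\,e^{i\lambda\theta}\frac1{(2\pi)^l}\int e^{-iQ(\omega)/(2\lambda)}\,\hat h(\omega)\,d\omega\\&=M(\lambda)\,e^{i\lambda\theta}\Big(a+\frac{ib}\lambda+O(\lambda^{-2})\Big).\end{aligned}\tag{7}$$
Here $M(\lambda)$ depends only on $\lambda$ and $Q$, and has modulus $(2\pi/|\lambda|)^{l/2}$. The real functions $a=h(0)>0$ and $b=\frac12(Q(\partial)h)(0)$ are continuous on $B_0\times A$, and the error is uniform. For $l=0$, read $M=a=1$ and $b=0$.

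As a function of $v$, the left side of (7) is a superposition of exponentials with frequencies $\lambda\Xi(\gamma,y)\in\mathcal C_k$. Its integral against $\mu'-\mu$ is therefore zero. Fix $\gamma$, and let $\alpha_0$ and $\alpha_1$ be the images by $\theta(\cdot,\gamma)$ of the signed measures $a\,(\mu'-\mu)$ and $b\,(\mu'-\mu)$. Since $i/\lambda=(1-i\lambda)^{-1}+O(\lambda^{-2})$, we obtain
$$\Big|\hat\alpha_0(\lambda)+\frac{\hat\alpha_1(\lambda)}{1-i\lambda}\Big|\le\frac C{1+\lambda^2}\qquad(\lambda\in\mathbb R),$$
the case $|\lambda|\le1$ being trivial. With $E(t)=e^{-t}\mathbf 1_{t>0}$, Fourier inversion shows that $\alpha_0+\alpha_1*E$ has a bounded density. The function $\alpha_1*E$ is bounded by the total variation of $\alpha_1$. Hence $\alpha_0$ has a density which is bounded uniformly in $\gamma$, and
$$\int_{|\theta|\le t}a\,d\mu'\le\int_{|\theta|\le t}a\,d\mu+Ct.$$
Since $a$ lies between two positive constants, (6) follows. $\square$

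**Theorem 4.2.** Suppose that on a nonempty open subset of $\Omega$ there is a smooth field $\xi(v)\in N_v\setminus\{0\}$, of constant rank at most $k$, such that
$$\dim\big(N_v\cap T_{\xi(v)}\big)\le4.\tag{8}$$
Then there is a ball $B=B(v_0,\delta)\subset\Omega$, with $\delta>0$, for which the following holds. If $V$ takes values in $B$ and has a bounded density, and if $V'^{1/2}Z\sim V^{1/2}Z$, then

1. $V'\in B$ almost surely, and the law of $\phi(V')$ has no atom;
2. if $m=1$, the law of $\phi(V')$ has a bounded density.

**Proof.** We first construct the function $F$. Normalize $\|\xi(v)\|=1$, and pass to an open set on which the differential of $v\mapsto(\phi(v),\xi(v))$ has constant rank $m+d$. By the constant rank theorem, there are local coordinates $(c,z,w)$, ranging over a product of balls, such that
$$c=\phi(v),\qquad z\in\mathbb R^d,\qquad\xi(v)=\Xi(c,z),\qquad\partial_z\Xi\text{ is injective}.$$
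Write $v(c,z,w)$ for the inverse of this chart. Since $\xi$ is normal to the level sets, $\Xi$ is orthogonal to $\partial_zv$ and $\partial_wv$. Therefore $\psi=\langle\Xi(c,z),v(c,z,w)\rangle$ does not depend on $w$, and $\partial_z\psi=\langle\partial_z\Xi,v(c,z,w)\rangle$.

Now regard $v$, $c$ and $z$ as independent variables, and put $F(v,c,z)=\langle\Xi(c,z),v\rangle-\psi(c,z)$. We have just shown that
$$F=0\quad\text{and}\quad\partial_zF=0\qquad\text{at }(v,\phi(v),z(v)).\tag{9}$$
Let $H(v)$ be the Hessian $\partial_z^2F$ at this point. On a smaller open set $U$ it has constant rank $l$. Put $q=d-l$.

We next bound $q$. Let $\zeta\in\ker H(v)$, and let $\dot v$ be tangent to the level set of $\phi$ at $v$. Differentiating the second identity of (9) along $\dot v$ gives
$$0=\langle(\partial_z\Xi)\zeta,\dot v\rangle+\zeta^*H(v)\,dz(\dot v)=\langle(\partial_z\Xi)\zeta,\dot v\rangle.$$
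Thus $(\partial_z\Xi)\zeta\in N_v$. This matrix also lies in $T_{\xi(v)}$, because $\Xi$ has constant rank. It is orthogonal to $\xi(v)$, because $\|\Xi\|=1$. Since $\xi(v)$ itself lies in $N_v\cap T_{\xi(v)}$ and $\partial_z\Xi$ is injective,
$$q\le\dim\big(N_v\cap T_{\xi(v)}\big)-1.$$
In particular $q\le3$, and $q=0$ if $m=1$.

Fix $v_0\in U$. After an affine change of $z$, we may assume that $z(v_0)=0$ and $z=(x,y)\in\mathbb R^q\times\mathbb R^l$, with $\partial_y^2F$ invertible at $(v_0,\phi(v_0),0)$. Apply Lemma 4.1 with $\gamma=(c,x)$ and $\gamma_0=(\phi(v_0),0)$. Choose open balls $A_1\ni\phi(v_0)$ and $A_2\ni0$ with $A_1\times A_2\subset A$. Then choose $B=B(v_0,\delta)\subset B_0\cap U$ so small that, for $v\in B$,
$$(\phi(v),x(v))\in A_1\times A_2,\qquad y^\circ(v,\phi(v),x(v))=y(v).$$
The last equality comes from (9) and the local uniqueness of the critical point.

For $v\in B$, the function $x\mapsto\theta(v,\phi(v),x)$ and its gradient vanish at $x(v)$, by (9). Its Hessian there is the Schur complement $F_{xx}-F_{xy}F_{yy}^{-1}F_{yx}$. This also vanishes, since $H(v)$ has rank $l$.

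Let $V$ and $V'\sim\mu'$ be as in the statement. By Lemma 2.1, $\mu'$ is carried by $B$, so (6) applies.

Suppose first that $q=0$. Then $\theta(v,\phi(v))=0$, whence $|\theta(v,c)|\le C|\phi(v)-c|$ on $B\times A_1$. By (6), $\Pr(|\phi(V')-c|\le t)\le C't$ for all $c\in A_1$ and $t>0$. This proves 1 in this case, and it proves 2.

Suppose now that $1\le q\le3$. Fix $c\in A_1$. For $v\in B$ with $\phi(v)=c$, put
$$L_t(v)=\operatorname{vol}\{x\in A_2:|\theta(v,c,x)|\le t\}.$$
By Taylor's formula, $t^{-1}\theta(v,c,x(v)+t^{1/3}u)$ converges as $t\to0$ to a cubic form $\kappa(u)$, possibly zero. Fatou's lemma gives
$$\liminf_{t\to0}\ t^{-q/3}L_t(v)\ge\operatorname{vol}\{u\in\mathbb R^q:|\kappa(u)|<1\}>0.$$
For $q=3$, this volume is one third of the integral of $1/|\kappa|$ over the unit sphere, and it is infinite. Indeed, on each great circle $\kappa$ is odd, so it has a zero, and it is Lipschitz, so $1/|\kappa|$ is not integrable there. In all three cases, therefore, $L_t(v)/t\to\infty$.

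On the other hand, integrating (6) over $x\in A_2$ gives
$$\int_{\{\phi=c\}}\frac{L_t(v)}t\,\mu'(dv)\le C\operatorname{vol}A_2.$$
A second use of Fatou's lemma yields $\mu'\{\phi=c\}=0$. $\square$

### 4.2 The rank criterion

**Theorem 4.3.** Let $\phi:\Omega\to\mathbb R^m$ be a real analytic submersion which satisfies at least one of the following conditions:

- (a) $m\le4$;
- (b) $k=1$ and $n\le4$;
- (c) $\phi(v)$ depends only on the eigenvalues of $v$;
- (d) $\phi$ is linear.

Then the following statements are equivalent.

1. $r>k$ almost everywhere on $\Omega$.
2. For every $V$ in $\Omega$ with a continuous density, there is $V'$ in $\Omega$ such that $V'^{1/2}Z\sim V^{1/2}Z$ and $\phi(V')\in\mathbb Q^m$ almost surely.
3. For every such $V$, there is $V'$ in $\Omega$ such that $V'^{1/2}Z\sim V^{1/2}Z$ and the law of $\phi(V')$ has at least one atom.

**Proof.** Theorem 3.1 shows that 1 implies 2, and clearly 2 implies 3. Suppose that 1 fails. Then $\{r=j\}$ has positive measure for some $1\le j\le k$. We show that 3 fails.

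In case (d), we have $\eta\cdot\phi(v)=\langle\xi,v\rangle$ for some fixed $\eta$ and $\xi\in\mathcal C_k\setminus\{0\}$. By Lemma 2.1, $\eta\cdot\phi(V')\sim\langle\xi,V\rangle$, which has a density. Thus $\phi(V')$ has no atom.

For the other cases, we construct the field required by Theorem 4.2. Let $\mathcal E$ be the set of $(\xi_1,\dots,\xi_m)\in\mathcal S^m$ for which the least rank of a nontrivial linear combination is $j$. This set is semialgebraic. We use two standard facts (van den Dries, 1998, Chapter 6; Bochnak, Coste and Roy, 1998, Chapters 2 and 9). A semialgebraic family of nonempty sets admits a semialgebraic selection. The domain of a semialgebraic map is a finite union of semialgebraic smooth submanifolds, on each of which the map is smooth.

It follows that $\mathcal E$ is a finite union of such submanifolds, on each of which a combination of rank $j$ can be chosen smoothly. One of them has a preimage of positive measure under $v\mapsto(\nabla\phi_1(v),\dots,\nabla\phi_m(v))$. This preimage is defined by the signs of finitely many analytic functions. On a component of $\Omega$, each of these functions vanishes either identically or only on a null set. Their signs are therefore locally constant almost everywhere, and the preimage contains a nonempty open set. On that set we have a smooth field $\xi(v)\in N_v$ of rank $j=r(v)$.

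It remains to check (8). In case (a), $\dim N_v\le4$. In case (b), $\xi=\pm ss^*$, and $T_\xi=\{su^*+us^*:u\in\mathbb R^n\}$ has dimension $n\le4$.

In case (c), restrict to matrices with simple eigenvalues. Each $\nabla\phi_i(v)$ is orthogonal to $av-va$ for all skew-symmetric $a$, and so it commutes with $v$. Thus all elements of $N_v$ are diagonal in the eigenbasis of $v$. An element $\zeta$ of $N_v\cap T_\xi$ has a zero diagonal entry wherever $\xi$ has one. Subtracting a suitable multiple of $\xi$ from $\zeta$ gives an element of $N_v$ of rank less than $r(v)$, which must be zero. Hence $N_v\cap T_\xi=\mathbb R\xi$.

Theorem 4.2, applied to a continuous density supported in $B$, now shows that 3 fails. $\square$

**Example 4.** Each function in the table has property 2 if and only if $k<r$. For the functions involving ordered eigenvalues, $\Omega$ is the set where the eigenvalues are simple.

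| $\phi(v)$ | $r$ |
|---|---|
| a variance $v_{11}$, a conditional variance $1/(v^{-1})_{11}$, an eigenvalue | $1$ |
| a covariance $v_{12}$, a correlation, a partial correlation, the condition number | $2$ |
| a principal minor of order $j$, the sum of the $j$ largest eigenvalues | $j$ |
| the trace, the determinant | $n$ |
| $(\operatorname{tr}v,\operatorname{tr}v^2,\dots,\operatorname{tr}v^m)$, with $m\le n$ | $n-m+1$ |

To check the ranks, note that the gradient of a simple eigenvalue is its eigenprojector, and that composing with $v\mapsto v^{-1}$ changes a gradient by a congruence and a sign. The gradient of $\rho=v_{12}/\sqrt{v_{11}v_{22}}$ is a block of order two, with determinant $(\rho^2-1)/(4v_{11}v_{22})\neq0$. In the last line, $N_v$ consists of the polynomials in $v$ of degree less than $m$.

**Remarks.**

1. The proof of Theorem 3.1 uses only the fact that $\mathcal C_k$ is the zero set of a homogeneous polynomial. It applies equally to projections of a measure along any real algebraic cone.
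2. The bound 4 in (8) serves only to obtain $L_t(v)/t\to\infty$. This can fail for $q\ge4$, where $\{|\kappa|<1\}$ may have finite volume. We do not know whether Theorem 4.3 holds for every analytic submersion.

## 5. Two hypotheses which cannot be dropped

In this section $k=1$.

### 5.1 A bounded density is not enough

Some regularity of $G$ is needed in Theorem 3.1, as the uniform law on the following set $K$ shows. The argument localizes a null measure across gaps of its support. Nguyen and Nguyen (2026, Theorem 3.1) use this idea for location-scale mixtures.

**Proposition 5.1.** There is a compact set $K\subset\mathcal P$ of positive Lebesgue measure such that no probability on $K$ is equivalent to a different probability on $\mathcal P$.

**Proof.** Choose vectors $s_j$ such that the forms $v\mapsto s_j^*vs_j$ are linear coordinates on $\mathcal S$. In these coordinates, let $K\subset\mathcal P$ be a product of Cantor sets $K_j$ of positive length. If $\mu$ is carried by $K$ and $\mu'\equiv\mu$, then $\mu'$ is carried by $K$, by Lemma 2.1.

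A signed measure $\sigma$ on $K$ satisfies $\sigma\equiv0$ if and only if all its images by the maps $v\mapsto s^*vs$ vanish. Since $K$ is compact, this means that $\int(s^*vs)^l\sigma(dv)=0$ for all $s$ and all integers $l\ge0$. Suppose that $\sigma\equiv0$ and $t\notin K_j$. By compactness, the set $K'=\{v\in K:s^*vs<t\}$ does not depend on $s$ near $s_j$. The polynomials $s\mapsto\int_{K'}(s^*vs)^l\sigma(dv)$ thus vanish near $s_j$, and hence everywhere. Therefore $\sigma|_{K'}\equiv0$.

Apply this to $\mu-\mu'$, one coordinate after another. The distribution functions of $\mu$ and $\mu'$ then agree on a dense set, so $\mu=\mu'$. $\square$

### 5.2 Discrete spectrum for a spherical mixture

An eigenvalue has a gradient of rank one. By Theorem 4.2, it cannot be made discrete when the mixing density is bounded and confined to a suitable small ball. Without this confinement the conclusion can fail, and the dimension plays a role.

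**Proposition 5.2.** Let $\Lambda$ have a bounded continuous density on $(0,\infty)$.

1. If $n\le3$ and $V^{1/2}Z\sim\Lambda^{1/2}Z$, then the law of the spectrum of $V$ has no atom.
2. If $n\ge4$, then $\Lambda^{1/2}Z\sim V^{1/2}Z$ for some $V$ whose eigenvalues are almost surely simple and rational.

**Proof.** Let $\nu$ be the law of $\Lambda$, and let $S$ be uniform on the unit sphere and independent of $V$. In 1, Lemma 2.1 gives $S^*VS\sim\nu$. Suppose that $V$ has spectrum $b_1\le\dots\le b_n$ with probability $\pi_0>0$. Then $\nu\ge\pi_0\rho_b$, so $\rho_b$ has a bounded density. For $n=2$ this is false, because $\rho_b$ is an arcsine law or a point mass. For $n=3$ we have
$$S^*bS-b_2=(b_3-b_2)S_3^2-(b_2-b_1)S_1^2,$$
and the density of $(S_1,S_3)$ is at least $1/(2\pi)$ on the unit disc. The plane region $|(b_3-b_2)y^2-(b_2-b_1)x^2|\le1$ has infinite area. Scaling by $\sqrt t$ gives $\rho_b([b_2-t,b_2+t])/t\to\infty$ as $t\to0$, again a contradiction.

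To prove 2, let $b^0=\operatorname{diag}(0,1,\dots,n-1)/(n-1)$. The critical points of $s^*b^0s$ on the sphere are nondegenerate. By stationary phase, as in (7), the characteristic function of $S^*b^0S$ is $O(|\lambda|^{-(n-1)/2})$, which is integrable at infinity for $n\ge4$. Thus $S^*b^0S$ has a continuous density, supported in $[0,1]$, with some maximum $M_0$. To an interval $J=[t_1,t_2]\subset(0,\infty)$ associate $b(J)=t_1I_n+(t_2-t_1)b^0$. The density of $\rho_{b(J)}$ is continuous, supported in $J$, and at most $M_0/|J|$.

Let $G$ be the density of $\nu$. Choose finitely many disjoint intervals $J_i$ with rational endpoints, and heights $h_i\geq0$, such that
$$\sum_i h_i\mathbf 1_{J_i}\le G,\qquad \sum_i h_i|J_i|\ge\frac12\int G.$$
Subtract from $G$ the density of $\sum_i M_0^{-1}h_i|J_i|\,\rho_{b(J_i)}$. The remainder is continuous and nonnegative, and at least a fraction $1/(2M_0)$ of the mass has been removed. By iteration, $\nu$ is a countable mixture of laws $\rho_{b(J)}$, and (1) gives the required $V$. $\square$

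**Example 5.** The Student law is the Gaussian scale mixture of an inverse Wishart matrix, whose density is continuous. It is also of the form $\Lambda^{1/2}Z$, where $\Lambda$ has an inverse gamma density, which is bounded and continuous. By Proposition 5.2, the Student law on $\mathbb R^n$ is a mixture of centred normal laws whose covariance matrices all have rational eigenvalues if and only if $n\ge4$.
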